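# Optimal control of the Stokes equations with a no-backflow constraint up to a smooth wall: regularity and sharp finite element error estimates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed optimal control of the 2d and 3d Stokes equations when backflow is forbidden everywhere, up to the no-slip wall. Such a constraint has no Slater point. The domain is assumed to be smooth and to carry a strictly forward solenoidal field, and the control is not subject to bounds. We prove that the optimal velocity belongs to $H^3$ and the control to $H^1$. The multiplier consists of a measure in $H^{-1}$ and a function $\lambda\in H^{1/2}$ on the wall, which acts on the wall shear stress. We then consider Taylor–Hood elements on fitted quasi-uniform meshes, with a control space containing the continuous piecewise quadratics. If $\lambda\ne0$, the controls of the usual nodal scheme converge in $L^2$ with order exactly $1/2$, and no other constraint on the discrete velocity and pressure does better. One additional linear inequality per wall vertex yields order $1$, without a logarithm. The regularity extends to the stationary Navier–Stokes equations, and so does the first order estimate under a second order condition.

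**Keywords:** optimal control, Stokes equations, state constraints, backflow, wall shear stress, boundary regularity, finite elements

## 1. Introduction

We consider the problem of steering a viscous flow so that it nowhere runs against a prescribed direction:

$$
\text{(P)}\quad\begin{cases}\text{minimize} & J(v,u):=\dfrac12\displaystyle\int_\Omega|v-z|^2\,dx+\dfrac\alpha2\int_\Omega|u|^2\,dx\\[1mm]
\text{subject to}& -\Delta v+\nabla p=u+f,\quad \nabla\cdot v=0\quad\text{in }\Omega\\
& v=0\quad\text{on }\Gamma:=\partial\Omega\\
\text{and}& e\cdot v\ge\psi\quad\text{in all of }\Omega.\end{cases}
$$

Here $u$ is the control, $v$ the velocity and $p$ the pressure. The vector field $e$ is the forward direction, and $\psi$ vanishes on $\Gamma$. The model case is the constraint $v_1\ge0$ in a periodic channel with curved walls.

Reducing recirculation is a main reason for using state constraints in flow control. De los Reyes, Meyer and Vexler (2008) gave the first error analysis for the state-constrained Stokes problem. On smooth domains, with control bounds and a Slater point, they obtain the order $1-\varepsilon$ in 2d and $1/2-\varepsilon$ in 3d. A Slater point, however, is incompatible with forbidding backflow next to a no-slip wall, which is where separation starts. Accordingly, their first experiment imposes $v_1\ge-0.15$ on an interior square only.

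For scalar elliptic equations, the estimates of Deckelnick and Hinze (2007) and Meyer (2008) were improved by Casas, Mateos and Vexler (2014). They showed that the multiplier lies in $H^{-1}$ and that the error is $O(h|\log h|)$ in two and three dimensions. Methods based on fourth order variational inequalities are surveyed in Brenner (2020). Optimality conditions for the Navier–Stokes equations are derived in de los Reyes and Griesse (2008). Leykekhman, Vexler and Wagner (2024) treat transient Stokes flow with constraints on spatial averages. These results rest on a Slater point or on bounds strictly separated from the Dirichlet data. In (P), by contrast, the constraint turns into a sign condition on $e\cdot\partial_nv$ at the wall. For gradient constraints, the estimates of Deckelnick, Günther and Hinze (2009) stay below order $1/2$.

Under the assumptions of Sections 2 and 3, we prove the following.

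1. The solution of (P) satisfies $(\bar u,\bar v,\bar p)\in H^1\times H^3\times H^2$ up to the wall. Besides an interior measure, there is a wall multiplier $\lambda$, and the trace of $\bar u$ is proportional to it (Theorem 2.1).
2. If the constraint is imposed at the vertices and $\lambda\neq0$, then the discrete control $\bar u_h^0$ satisfies
$$C^{-1}h^{1/2}\le\|\bar u-\bar u_h^0\|_{L^2(\Omega)}\le Ch^{1/2}$$
(Theorem 6.2). This already happens in a straight channel with constant data.
3. If the variationally computed wall shear stress is constrained as well, then
$$\|\bar u-\bar u_h\|_{L^2(\Omega)}+\|\bar v-\bar v_h\|_{H^1(\Omega)}+\|\bar p-\bar p_h\|_{L^2(\Omega)}\le Ch$$
in two and three dimensions (Theorem 6.1).

We are not aware of earlier regularity results or error estimates for this constraint. Nothing is assumed about the active set, and no maximum principle is used. We do need a smooth wall, a strictly forward solenoidal field, and a discrete control space containing the continuous piecewise quadratics. Control bounds are not treated.

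Several known tools enter the proofs. Second differences were used by Frehse (1971) to obtain interior $H^3$ regularity in the biharmonic obstacle problem. Right inverses of the divergence with conic support appear in Oh and Tataru (2019), see also Isett, Mao, Oh and Tao (2025). We use them to solve the divergence equation with a prescribed sign, which replaces the Slater condition. Variational boundary fluxes are familiar from Dirichlet control (Casas and Raymond, 2006). The comparison with a feasible discrete control goes back to Falk (1973).

Section 2 contains the assumptions and the regularity theorem, and Section 3 the two discrete problems. The regularity theorem is proved in Section 4. Section 5 estimates interpolants on the active set, and Section 6 derives the error bounds. Examples and the Navier–Stokes case follow in Section 7.

## 2. Notation and assumptions

We write $\|\cdot\|_k$ for the norm of $H^k(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, also for vector fields. Constants $c$ depend on the geometry and the mesh regularity. Constants $C$ may also depend on the data and the solution. Neither depends on $h$.

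**Assumption 2.1**
- *$\Omega$ is a bounded domain with $C^\infty$ boundary in $\mathbb R^d$, or in $(\mathbb R/\mathbb Z)^k\times\mathbb R^{d-k}$ with $k<d$, where $d\in\{2,3\}$.*
- *$e\in C^\infty(\bar\Omega)^d$, $\psi\in C^\infty(\bar\Omega)$, and $\psi=0$ on $\Gamma$.*
- *$z\in L^2(\Omega)^d$, $f\in H^1(\Omega)^d$, and $\alpha>0$.*

Fix $\rho\in C^\infty(\bar\Omega)$, positive in $\Omega$, with $|\nabla\rho|\le1$, which equals the distance to $\Gamma$ in a collar $\Omega_0=\{\rho<r_0\}$. Set $n:=\nabla\rho$ and $\partial_n:=n\cdot\nabla$ on $\bar\Omega$. Thus $n$ is the *inner* normal on $\Gamma$. Hardy's inequality gives

$$\|g/\rho\|_k\le c\|g\|_{k+1}\qquad\forall\,g\in H^{k+1}(\Omega)\cap H_0^1(\Omega),\quad k=0,1,2.\tag{1}$$

We use the sets

$$Y:=H^2(\Omega)\cap H^1_0(\Omega),\quad X:=\{w\in Y^d\mid\nabla\cdot w=0\},\quad K:=\{w\in X\mid e\cdot w\ge\psi\}.$$

Let $H$ be the orthogonal complement of $\nabla H^1(\Omega)$ in $L^2(\Omega)^d$. The projection $P$ onto $H$ is bounded in $H^1$, and $A:=-P\Delta:X\to H$ is an isomorphism (Temam, 1977). The Stokes velocity for a force $g$ is $Sg:=A^{-1}Pg$. Pressures of the state equation have mean value zero.

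**Assumption 2.2 (forward flow)** *There is $\hat v\in X\cap C^\infty(\bar\Omega)^d$ with $e\cdot\hat v\ge\rho$.*

This condition concerns only $\Omega$ and $e$. It is verified for general ducts in Section 7.1. Define the smooth fields

$$\tau:=\hat v/(e\cdot\hat v),\qquad e_\Gamma:=e-(e\cdot n)n.$$

For $w\in X$ we have $n\cdot\partial_nw=\nabla\cdot w=0$ on $\Gamma$. Hence $e\cdot\tau=1$ in $\bar\Omega$, and

$$\tau\cdot n=0,\qquad e_\Gamma\cdot\tau=1,\qquad\partial_n(e\cdot w)=e_\Gamma\cdot\partial_nw\qquad\text{on }\Gamma.\tag{2}$$

Large multiples of $\hat v$ belong to $K$, so (P) has a unique solution. Since $Su=SPu$, the optimal control lies in $H$. With $F:=z-\bar v$, the solution is characterized by

$$\bar v\in K,\qquad\bar u=A\bar v-Pf,\qquad\ell(w-\bar v)\ge0\quad\forall\,w\in K,\tag{3}$$

where $\ell(w):=\alpha(\bar u,Aw)-\langle F,w\rangle$. We denote the slack and its wall derivative by

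$$\bar y:=e\cdot\bar v-\psi\ge0,\qquad\bar\sigma:=\partial_n\bar y|_\Gamma\ge0.$$

In view of Section 7.3, the regularity theorem is stated for general $F$.

**Theorem 2.1** *Let Assumptions 2.1 and 2.2 hold, and let $(\bar v,\bar u)$ satisfy (3) with some $F\in H^{-1}(\Omega)^d$. Then $\bar v\in H^3(\Omega)^d$, $\bar u\in H^1(\Omega)^d$, and the pressure satisfies $\bar p\in H^2(\Omega)$. There are $q\in L^2(\Omega)$, $\lambda\in H^{1/2}(\Gamma)$, and a nonnegative Radon measure $\mu\in H^{-1}(\Omega)$ on $\Omega$, supported in $\{\bar y=0\}$, such that*

$$-\alpha\Delta\bar u+\nabla q=F+\mu e\quad\text{in }\Omega,\tag{4}$$

$$\alpha\bar u=\lambda e_\Gamma,\qquad\lambda\ge0,\qquad\lambda\bar\sigma=0\quad\text{on }\Gamma,\tag{5}$$

$$\ell(w)=\langle\mu,e\cdot w\rangle+\int_\Gamma\lambda\,\partial_n(e\cdot w)\,ds\qquad\forall\,w\in X.\tag{6}$$

## 3. Discretization

As in de los Reyes, Meyer and Vexler (2008, Section 6.1), the mesh fits the boundary and integrals are evaluated exactly. For such curved meshes see Bernardi (1989).

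**Assumption 3.1** *The cells $T$ are the images of the simplices of a shape-regular, quasi-uniform triangulation of a polyhedral domain $\Omega_h$ under a homeomorphism $\Psi_h:\bar\Omega_h\to\bar\Omega$. This map fixes the vertices and is $C^3$ on each simplex, with*
$$|D\Psi_h-I|\le ch,\qquad|D^2\Psi_h|+|D^3\Psi_h|\le c.$$
*Every cell has a vertex in $\Omega$, and $h:=\max_T\operatorname{diam}T$ is sufficiently small.*

Let $Q_h$ consist of the continuous piecewise linear functions and $W_h$ of the continuous piecewise quadratic vector fields, both transported by $\Psi_h$. Set $V_h:=W_h\cap H_0^1(\Omega)^d$. We denote the vertices by $x_i$, the hat functions by $\phi_i\in Q_h$, and the linear and quadratic nodal interpolants by $I_h$ and $I_h^{(2)}$.

**Assumption 3.2** *The control space $U_h$ is a closed subspace of $L^2(\Omega)^d$ containing $W_h$.*

This covers $U_h=W_h$ and the variational discretization $U_h=L^2(\Omega)^d$ of Hinze (2005).

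We use the standard interpolation and inverse estimates, the operator of Scott and Zhang (1990), and the trace inequality

$$\|g\|_{L^2(\partial T)}\le c\big(h^{-1/2}\|g\|_{L^2(T)}+h^{1/2}\|\nabla g\|_{L^2(T)}\big).\tag{7}$$

For $g_h\in Q_h$ and $j=0,1$, the chain rule and quadratic interpolation give

$$\|g_h\|_{H^3(T)}\le c\|g_h\|_{H^1(T)},\qquad\|e_\Gamma g_h-I_h^{(2)}(e_\Gamma g_h)\|_j\le ch^{3-j}\|g_h\|_1.\tag{8}$$

The next lemma uses the edge functions of Bercovier and Pironneau (1979).

**Lemma 3.1** *The pair $(V_h,Q_h/\mathbb R)$ is inf-sup stable. For $w\in X\cap H^3(\Omega)^d$ there is $w_h\in V_h$ such that $(\nabla\cdot w_h,q_h)=0$ for all $q_h\in Q_h$, $w_h(x_i)=w(x_i)$ for all $i$, and $\|w-w_h\|_1\le ch^2\|w\|_3$.*

*Proof.* For $q_h=\sum q_i\phi_i$ put $b=h^{-2}\sum(q_j-q_i)(x_j-x_i)\phi_i\phi_j$, summed over the edges with an endpoint in $\Omega$. Then $\|b\|\le c\|\nabla q_h\|$ and
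$$b\cdot\nabla q_h=h^{-2}\sum(q_j-q_i)^2\phi_i\phi_j+O(h|\nabla q_h|^2).$$
Every cell has $d$ linearly independent edges in this sum, so $(b,\nabla q_h)\ge c\|\nabla q_h\|^2$.

Consequently, for each $r\in L^2(\Omega)^d$ there is $b(r)\in V_h$, vanishing at all vertices, with $(b(r)-r,\nabla q_h)=0$ for all $q_h$ and $\|b(r)\|\le c\|r\|$. Take $w_h=I_h^{(2)}w+b(w-I_h^{(2)}w)$ and apply an inverse estimate. The same formula with the Scott–Zhang operator defines a Fortin operator on $H_0^1(\Omega)^d$. ∎

For a force $g\in L^2(\Omega)^d$, let $v_h=S_hg\in V_h$ and $p_h\in Q_h$ solve

$$(\nabla v_h,\nabla\chi)-(p_h,\nabla\cdot\chi)+(\nabla\cdot v_h,q_h)=(g,\chi)\qquad\forall\,(\chi,q_h)\in V_h\times Q_h.\tag{9}$$

If $(v,p)$ is the exact solution, inf-sup stability gives

$$\|v-v_h\|_1+\|p-p_h\|\le ch\|g\|.\tag{10}$$

The wall traction and its discrete version are

$$\begin{aligned}\Sigma(g;\chi)&:=\int_\Gamma(\partial_nv-pn)\cdot\chi\,ds=(g,\chi)-(\nabla v,\nabla\chi)+(p,\nabla\cdot\chi),\\ \Sigma_h(g;\chi)&:=(g,\chi)-(\nabla v_h,\nabla\chi)+(p_h,\nabla\cdot\chi).\end{aligned}\tag{11}$$

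Both vanish for $\chi\in V_h$, and (10) implies

$$|\Sigma(g;\chi)-\Sigma_h(g;\chi)|\le ch\|g\|\,\|\chi\|_1.\tag{12}$$

For $x_i\in\Gamma$ let $\chi_i:=I_h^{(2)}(e_\Gamma\phi_i)$. The discrete counterparts of $\bar y$ and $\int_\Gamma\bar\sigma\phi_i\,ds$ are

$$y_h(u):=I_h\big(e\cdot S_h(u+f)-\psi\big),\qquad\sigma_i(u):=\Sigma_h(u+f;\chi_i)-\int_\Gamma\phi_i\,\partial_n\psi\,ds.$$

With $j_h(u):=J(S_h(u+f),u)$, the usual nodal scheme is

$$(\mathrm P_h^0)\qquad\min_{u_h\in U_h}j_h(u_h)\quad\text{s.t.}\quad y_h(u_h)\ge0.$$

The scheme proposed here is

$$(\mathrm P_h)\qquad\min_{u_h\in U_h}j_h(u_h)\quad\text{s.t.}\quad y_h(u_h)\ge0,\qquad\sigma_i(u_h)\ge0\quad\forall\,x_i\in\Gamma.$$

The continuous analogue of the added inequalities is redundant in (P). Lemma 6.1 shows that both discrete problems are feasible, so they have unique solutions $\bar u_h^0$ and $\bar u_h$.

## 4. Regularity up to the wall

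Throughout this section the hypotheses of Theorem 2.1 hold. We first solve the divergence equation with either sign of the forward component.

**Lemma 4.1** *There are linear operators $B_\pm$ and $R_\pm$ on $L^2(\Omega)$ with the following properties.*

*(a) $\nabla\cdot B_\pm g=g-R_\pm g$. The function $R_\pm g$ is supported in a fixed compact subset of $\Omega$, and $\|R_\pm g\|_k\le c_k\|g\|$ for all $k$.*

*(b) If $g\ge0$, then $\pm e\cdot B_\pm g\ge0$.*

*(c) $B_\pm$ maps $C_c^\infty(\Omega)$ into $C_c^\infty(\Omega)^d$. It is bounded from $L^2$ to $H_0^1$ and from $H_0^1$ to $H_0^2$.*

*(d) $\|\rho^{-1}\nabla B_\pm g\|\le c\|g/\rho\|$ for $g\in C_c^\infty(\Omega)$.*

*Proof.* By a nonnegative partition of unity, it suffices to treat $g$ supported in a small ball $B(x_0,\delta)$, $x_0\in\bar\Omega$. We extend $g$ by zero outside $\Omega$.

Let $x_0\in\Gamma$, and continue $\rho$ as the signed distance. By (2), for small $\epsilon>0$ the vector $\pm\tau(x_0)+\epsilon n(x_0)$ has positive products with both $\pm e(x_0)$ and $n(x_0)$. Hence, for small $\delta$, there are an open set $O$ of unit vectors and $\kappa>0$ such that $\pm e\cdot\xi>0$ on $B(x_0,2\delta)\cap\Omega$ and $\nabla\rho\cdot\xi\ge\kappa$ on $B(x_0,2\delta)$ for all $\xi\in O$.

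Choose $0\le a\in C_c^\infty(O)$ with integral one. Choose a smooth $\zeta\ge0$ with $\zeta=1$ on $[0,\delta/2]$ and $\zeta=0$ on $[\delta,\infty)$. Set
$$k(x)=\zeta(|x|)\,a(x/|x|)\,\frac{x}{|x|^d},\qquad B_\pm g=k*g.$$
The divergence of $k$ is the Dirac mass plus a smooth function supported in $\operatorname{supp}k\cap\{|x|\ge\delta/2\}$. Moreover,

$$\rho(x)\ge\rho(x')+\kappa|x-x'|\qquad\text{if }x'\in\operatorname{supp}g,\ \ x-x'\in\operatorname{supp}k.\tag{13}$$

This proves (a), (b) and the first part of (c). Since $k$ is a cut-off smooth homogeneous function of degree $1-d$, its Fourier transform is $O((1+|\xi|)^{-1})$. This proves the rest of (c).

For (d), write
$$\rho^{-1}\nabla(k*g)(x)-\nabla\big(k*(g/\rho)\big)(x)=\int\nabla k(x-x')\,\frac{\rho(x')-\rho(x)}{\rho(x)}\,\frac{g(x')}{\rho(x')}\,dx'.$$
By (13), the right-hand side is bounded by
$$\frac c{\rho(x)}\int_{|x-x'|\le\rho(x)/\kappa}|x-x'|^{1-d}\,\frac{|g(x')|}{\rho(x')}\,dx',$$
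and hence by a multiple of the Hardy–Littlewood maximal function of $g/\rho$. Together with (c), this gives (d).

If $x_0\in\Omega$, we take $\overline{B(x_0,2\delta)}\subset\Omega$, and only the condition on $e$ is needed. ∎

**Lemma 4.2** *There is a nonnegative functional $\Lambda\in Y^*$ with*

$$\ell(w)=\Lambda(e\cdot w)\quad\forall\,w\in X,\qquad\Lambda(\bar y)=0.\tag{14}$$

*Proof.* The field $\bar v$ minimizes $\ell$ over $K$. By the multiplier theorem of Zowe and Kurcyusz (1979), it suffices to show that for each $g\in Y$ there is $w\in X$ with $e\cdot w\ge g$.

Since $\tau$ is tangential, $\gamma:=-\nabla\cdot(g\tau)$ belongs to $H_0^1(\Omega)$. So do its positive and negative parts $\gamma^\pm\ge0$. The field
$$w_1:=g\tau+B_+\gamma^+-B_-\gamma^-\in Y^d$$
satisfies $e\cdot w_1\ge g$. Its divergence $R_-\gamma^--R_+\gamma^+$ is smooth and has mean value zero. Stokes regularity provides $w_2\in C^\infty(\bar\Omega)^d$ with $w_2|_\Gamma=0$ and $\nabla\cdot w_2=-\nabla\cdot w_1$. As $|w_2|\le C\rho$, we may take $w=w_1+w_2+C\hat v$ with $C$ large. ∎

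We identify vector fields with first order differential operators. The fields $Z_k:=\partial_k-n_k\partial_n$ are tangent to $\Gamma$, and $Z_k\rho=0$ in $\Omega_0$.

**Lemma 4.3** *For every smooth field $Z$ tangent to $\Gamma$, we have $Z\bar v\in Y^d$. Furthermore, $\rho\nabla^3\bar v\in L^2$, $n\cdot\Delta\bar v\in H^1$, $\bar p\in H^2$, and $\bar u+\Delta\bar v\in H^1$.*

*Proof.* Let $\Phi_t$ be the flow of $Z$ and $\Theta_t:=\det(D\Phi_t)(D\Phi_t)^{-1}$. The Piola transformations $T_tw:=\Theta_t\,(w\circ\Phi_t)$ form a group on $X$. For small $t>0$ put $D_{\pm t}:=T_{\pm t}\bar v-\bar v$, so that $D_{-t}=-T_{-t}D_t$.

The field $m_t:=e-\Theta_t^{-\top}(e\circ\Phi_t)$ is smooth in $(t,x)$ and vanishes for $t=0$. We have $e\cdot T_t\bar v=(\bar y+\psi)\circ\Phi_t+m_t\cdot T_t\bar v$, and therefore
$$e\cdot(D_t+D_{-t})=\bar y\circ\Phi_t+\bar y\circ\Phi_{-t}-2\bar y+r_t,$$
$$r_t=\psi\circ\Phi_t+\psi\circ\Phi_{-t}-2\psi+(m_t+m_{-t})\cdot\bar v+m_t\cdot D_t+m_{-t}\cdot D_{-t}.$$
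Since $\bar y\circ\Phi_{\pm t}\ge0$, (14) yields

$$\ell(D_t+D_{-t})\ge\Lambda(r_t)\ge-C(t^2+t\|D_t\|_2).\tag{15}$$

For an upper bound, recall that $\|Aw\|=\min_\pi\|\Delta w-\nabla\pi\|$. If $\pi$ is the minimizer, then using $\pi\circ\Phi_{\pm t}$ as a competitor gives $\|AT_{\pm t}w\|\le(1+ct)\|Aw\|$. By the group property and polarization,
$$(AT_tv,AT_tw)=(Av,Aw)+O(t\|v\|_2\|w\|_2).$$
With $v=\bar v$ and $w=T_{-t}D_t$, this shows
$$(A\bar v,A(D_t+D_{-t}))=-\|AD_t\|^2+O(t\|D_t\|_2).$$
The remaining part of $\ell$ is $w\mapsto\alpha(Pf,\Delta w)-\langle F,w\rangle$. Its value at $D_t-T_{-t}D_t$ is also $O(t\|D_t\|_2)$. For the term with $F$, use $\|w-T_{-t}w\|_1\le ct\|w\|_2$. For the other term, move $\Phi_{-t}$ onto $Pf\in H^1$ by a change of variables. Now (15) gives $\|D_t\|_2\le Ct$, and hence $Z\bar v\in Y^d$.

It follows that $Z\nabla^2\bar v\in L^2$. The choice $Z=\rho\,\partial_k$ gives $\rho\nabla^3\bar v\in L^2$.

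Put $\gamma:=n\cdot\Delta\bar v$. Integration by parts along $Z_k$ produces no boundary terms. Thus there is $b\in L^2(\Omega)$ with
$$(\Delta\bar v,\nabla\pi)=(\gamma,\partial_n\pi)+\sum_k(\Delta\bar v_k,Z_k\pi)=(\gamma n,\nabla\pi)+(b,\pi)\qquad\forall\,\pi\in H^1(\Omega).$$
The left-hand side vanishes for $\pi\in C_c^\infty(\Omega)$, so $\partial_n\gamma\in L^2$. Since also $Z_k\gamma\in L^2$, we get $\gamma\in H^1$. As $\bar u\in H$, the pressure solves the Neumann problem
$$(\nabla\bar p,\nabla\pi)=(\gamma n+f,\nabla\pi)+(b,\pi)\qquad\forall\,\pi\in H^1(\Omega).$$
Hence $\bar p\in H^2$ and $\bar u+\Delta\bar v=\nabla\bar p-f\in H^1$. ∎

The restriction of $\Lambda$ to $C_c^\infty(\Omega)$ is a nonnegative Radon measure $\mu$. For cut-off functions $0\le\chi\le1$ we have $0\le\Lambda(\chi\bar y)\le\Lambda(\bar y)=0$, so $\mu$ is supported in $\{\bar y=0\}$. By (14) and de Rham's theorem, there is a distribution $q$ with

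$$\alpha(\nabla\bar u,\nabla\varphi)-\langle q,\nabla\cdot\varphi\rangle-\langle F,\varphi\rangle=\langle\mu,e\cdot\varphi\rangle\qquad\forall\,\varphi\in C_c^\infty(\Omega)^d.\tag{16}$$

For $0<\varepsilon<1$ define
$$\omega:=\frac\rho{\rho+\varepsilon},\qquad E:=1+\|\omega\nabla^3\bar v\|.$$
By Lemma 4.3, $E$ is finite and $\|\omega\nabla\bar u\|\le CE$. The constants below do not depend on $\varepsilon$.

**Lemma 4.4** *We have $q\in L^2_{\rm loc}(\Omega)$ and $\|\omega q\|\le CE$.*

*Proof.* Let $0\le g\in C_c^\infty(\Omega)$ and insert $\varphi=\pm B_\pm g$ in (16). The right-hand side is nonnegative in both cases. Since $\omega^{-1}=1+\varepsilon/\rho$, Lemma 4.1 gives
$$\pm\langle q,g\rangle\le|\langle q,R_\pm g\rangle|+CE\|\omega^{-1}\nabla B_\pm g\|\le CE\|g/\omega\|.$$
For a general test function, apply this to mollifications of its positive and negative parts. ∎

Taking $\varphi=g\tau$ in (16), we also obtain $\mu\in H^{-1}_{\rm loc}(\Omega)$.

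**Lemma 4.5** *$E$ is bounded independently of $\varepsilon$. Hence $\bar v\in H^3(\Omega)^d$.*

*Proof.* In $\Omega_0$ we use the coordinates $x=s+r\,n(s)$, $s\in\Gamma$, $r=\rho$. A prime denotes $\partial_r=\partial_n$. The symbol $\mathcal O$ stands for functions bounded in $L^2(\Omega_0)$ uniformly in $\varepsilon$. By Lemma 4.3, every third derivative of $\bar v$ containing some $Z_k$ is $\mathcal O$, and

$$\bar u'=-\bar v'''+\mathcal O,\qquad Z_k\bar u=\mathcal O,\qquad n\cdot\bar v'''=\mathcal O,\qquad r\bar v'''=\mathcal O.\tag{17}$$

*Step 1: a Hardy inequality.* Let
$$Lg:=r(g/r)''=g''-2(g/r)'.$$
By (1) and Lemma 4.3, both $L\bar v$ and $Z_kL\bar v$ are in $L^2(\Omega_0)$. Put $\xi:=(\bar v/r)''$. Then $(r^3\xi)'=r^2\bar v'''$. Since $r\xi\in L^2$, the constant of integration vanishes on almost every normal line, and

$$\xi(r)=\int_0^1t^2\,\bar v'''(tr)\,dt.\tag{18}$$

In particular $n\cdot\xi=\mathcal O$.

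Let $\eta(r)\geq0$ be smooth and nonincreasing, equal to one near $0$ and to zero near $r_0$. Let $\|\cdot\|_*$ be the $L^2$ norm for the measure $ds\,dr$. For $0<t<1$ and $\omega=\omega(r)$,
$$\frac{\omega(r)^2}{\omega(tr)}=\omega^2+\frac{\omega(1-\omega)}t\le\max\Big\{1,\frac1{2t}\Big\},$$
because $\omega^2+2\omega(1-\omega)\le1$. Also $\eta(r)\le\eta(tr)$, and
$$\int_0^1t^{3/2}\max\Big\{1,\frac1{2t}\Big\}\,dt=\frac25+\frac{\sqrt2}{30}<\frac9{20}.$$
Minkowski's inequality applied to (18) therefore yields

$$\|\eta\omega^2\xi\|_*\le\tfrac9{20}\|\eta\omega\bar v'''\|_*.\tag{19}$$

*Step 2: a test field.* Set
$$b:=L\bar y-e\cdot L\bar v=2e'\cdot(\bar v'-\bar v/r)+e''\cdot\bar v-L\psi.$$
Since $\bar v'-\bar v/r=r(\bar v/r)'$, (1) gives $b\in H^1$ and $b/r\in L^2$. The field
$$\varphi:=\eta^2\omega^2(L\bar v+b\tau)$$
satisfies $e\cdot\varphi=\eta^2\omega^2L\bar y$. From $r\omega'=\omega(1-\omega)$ and $r\xi'+3\xi=\bar v'''$ we obtain $(\omega^2L\bar v)'=\omega^2\bar v'''-2\omega^3\xi$. Thus

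$$\varphi'=\eta^2\omega\,(\omega\bar v'''-2\omega^2\xi)+\omega\mathcal O,\qquad Z_k\varphi=\omega\mathcal O,\qquad\nabla\cdot\varphi=\omega\mathcal O.\tag{20}$$

The last relation uses $\nabla\cdot\varphi=n\cdot\varphi'+\sum_kZ_k\varphi_k$ and the bounds on $n\cdot\bar v'''$ and $n\cdot\xi$. By (19), $\|\omega^{-1}\nabla\varphi\|\le CE$.

*Step 3: the sign.* Let $\chi_\delta=\chi(r/\delta)\ge0$ be a smooth cut-off which vanishes for $r<\delta$ and equals one for $r>2\delta$. The function $\theta:=\bar y/r$ is nonnegative and vanishes on $\operatorname{supp}\mu$. Its symmetric second difference quotients in $r$ are therefore nonnegative on $\operatorname{supp}\mu$. They are continuous and converge to $\theta''$ in $H^1_{\rm loc}$. Hence
$$\langle\mu,e\cdot\chi_\delta\varphi\rangle=\langle\mu,\chi_\delta\eta^2\omega^2r\theta''\rangle\ge0.$$
For fixed $\varepsilon$ we have $\varphi/(\omega r)\in L^2$, so $\omega^{-1}\nabla(\chi_\delta\varphi)\to\omega^{-1}\nabla\varphi$ in $L^2$ as $\delta\to0$. Insert $\chi_\delta\varphi$ in (16) and pass to the limit. With (20) and Lemma 4.4, we find
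$$-\alpha(\nabla\bar u,\nabla\varphi)\le|(q,\nabla\cdot\varphi)|+|\langle F,\varphi\rangle|\le CE.$$

*Step 4: conclusion.* We have $\nabla\bar u:\nabla\varphi=\bar u'\cdot\varphi'+\sum_kZ_k\bar u\cdot Z_k\varphi$. Hence (17) and (20) give
$$\int_{\Omega_0}\eta^2\,\omega\bar v'''\cdot(\omega\bar v'''-2\omega^2\xi)\,dx\le CE.$$
Since $dx=(1+O(r))\,ds\,dr$ and $r\bar v'''\in L^2$, replacing $dx$ by $ds\,dr$ changes the integral by at most $CE$. Now (19) implies $\frac1{10}\|\eta\omega\bar v'''\|_*^2\le CE$. On the other hand, Lemma 4.3 gives $E\le C+C\|\eta\omega\bar v'''\|_*$. So $E\le C$, and we let $\varepsilon\to0$. ∎

*Proof of Theorem 2.1.* Lemmas 4.3–4.5 give the regularity of $\bar v$, $\bar p$, $\bar u$ and $q$. Then (16) gives $\mu\in H^{-1}(\Omega)$ and (4).

The functional $\Lambda-\mu$ vanishes on $H_0^2(\Omega)$, which is the kernel of the surjection $\partial_n:Y\to H^{1/2}(\Gamma)$. Thus
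$$\Lambda(g)=\langle\mu,g\rangle+\langle\lambda,\partial_ng\rangle$$
for some $\lambda\in H^{-1/2}(\Gamma)$. Green's formula, (4) and (14) show that
$$\alpha\int_\Gamma\bar u\cdot\partial_nw\,ds=\langle\lambda,e\cdot\partial_nw\rangle\qquad\forall\,w\in X.$$
Every smooth tangential field $\xi$ on $\Gamma$ occurs as $\partial_nw$. Indeed, after a smooth extension of $\xi$, the function $\nabla\cdot(\rho\xi)$ lies in $H_0^1$ and has mean value zero. It is therefore the divergence of a field in $H_0^2$ (Galdi, 1994, Section III.3), which we subtract from $\rho\xi$. As $\bar u\cdot n=0$ on $\Gamma$, we conclude that $\alpha\bar u=\lambda e_\Gamma$ and $\lambda=\alpha\bar u\cdot\tau\in H^{1/2}(\Gamma)$. Now (14) gives (6).

For smooth $g\ge0$, the nonnegative functions $g\rho\,\eta(\rho/\delta)$ tend to zero in $H^1$ as $\delta\to0$ and have normal derivative $g$. Hence $\lambda\ge0$. Finally, both terms in $0=\Lambda(\bar y)=\langle\mu,\bar y\rangle+\int_\Gamma\lambda\bar\sigma\,ds$ are nonnegative, so $\lambda\bar\sigma=0$. ∎

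## 5. Interpolation estimates

Linear interpolation is only first order accurate in $H^1$. Theorem 2.1 does not give finite total mass of $\mu$ or bounded second derivatives of $\bar y$ either. Complementarity nevertheless yields second order estimates.

**Lemma 5.1** *Let $0\le y\in H^3(\Omega)\cap H_0^1(\Omega)$. Let $\mu\in H^{-1}(\Omega)$ be a nonnegative measure supported in $\{y=0\}$. Then*
$$\langle\mu,I_hy\rangle\le ch^2\|\mu\|_{H^{-1}(\Omega)}\|y\|_3.$$

*Proof.* Put $\theta:=y/\rho$. Then $\theta\in C^1(\Omega)$, and $\|\theta\|_2\le c\|y\|_3$ by (1). Differentiating $y=\rho\theta$ twice shows that $W:=\rho|\nabla^2\theta|$ satisfies $\|W\|_1\le c\|y\|_3$. Since $W/\rho\in L^2$, we have $W\in H_0^1(\Omega)$. We extend $W$ by zero and $\theta$ by a bounded $H^2$ extension.

Choose $\zeta\in C_c^\infty(B(0,2))$, positive on the closed unit ball, with $L^2$ norm one. Define
$$M_hg(x):=\Big(h^{-d}\int\zeta(a/h)^2|g(x+a)|^2\,da\Big)^{1/2}.$$
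By Fubini's theorem and the triangle inequality, with norms over the whole space,

$$\|M_hg\|=\|g\|,\quad\|\nabla M_hg\|\le c\min\{\|\nabla g\|,h^{-1}\|g\|\},\quad\big\|M_hg-|g|\big\|\le ch\|\nabla g\|.\tag{21}$$

Let $x\in\Omega$ with $y(x)=0$, so that $\theta(x)=0$ and $\nabla\theta(x)=0$. Let $B$ be the closed ball of radius $h$ around $x$. The function $I_h\rho$ is uniformly Lipschitz and vanishes on $\Gamma$. Hence
$$I_hy(x)\le I_h\rho(x)\max_B|\theta|\le c\rho(x)\max_B|\theta|.$$

Suppose first that $\rho(x)\ge2h$. There is an affine function $l$ with $|\theta-l|\le\epsilon:=ch^{2-d/2}\|\nabla^2\theta\|_{L^2(B)}$ on $B$. For $x'\in B$, nonnegativity of $\theta$ gives $l(x')=2l(x)-l(2x-x')\le3\epsilon$. So $\theta\le4\epsilon$ on $B$, and $I_hy(x)\le ch^2M_hW(x)$.

Suppose next that $\rho(x)<2h$. Define
$$\beta:=M_h(\nabla\theta)-|\nabla\theta|+hM_h(\nabla^2\theta).$$
The middle term vanishes at $x$. Thus the Sobolev and Poincaré inequalities give $\max_B|\theta|\le ch\beta(x)$, and $I_hy(x)\le ch\rho(x)\beta(x)$.

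In both cases $I_hy(x)\le ch^2G(x)$, where
$$G:=\min\{1,\rho/h\}\,(M_hW+|\beta|).$$
By (21), $h^{-1}\|\beta\|+\|\nabla\beta\|+\|M_hW\|_1\le c\|y\|_3$. Moreover,
$$\|M_hW\|_{L^2(\{\rho<h\})}\le\|W\|_{L^2(\{\rho<3h\})}\le ch\|y\|_3.$$
Therefore $G\in H_0^1(\Omega)\cap C(\Omega)$ and $\|G\|_1\le c\|y\|_3$. For nonnegative functions of this class, the pairing with $\mu$ equals the integral, by a cut-off at the wall, (1) and monotone convergence. Hence $\langle\mu,I_hy\rangle\le ch^2\langle\mu,G\rangle$, which proves the claim. ∎

On the wall we use the quasi-interpolant of Carstensen (1999),
$$\Pi_h\lambda:=\sum_{x_i\in\Gamma}\lambda_i\phi_i,\qquad\lambda_i:=\frac{\int_\Gamma\lambda\phi_i\,ds}{\int_\Gamma\phi_i\,ds}.$$
It is uniformly bounded in $L^2(\Gamma)$ and $H^1(\Gamma)$. The operator $I-\Pi_h:H^1(\Gamma)\to H^{-1}(\Gamma)$ has norm $O(h^2)$. This is Lemma 4.4 of de los Reyes, Meyer and Vexler (2008) with $s=2$, whose patchwise proof applies on $\Gamma$. Interpolation of operators gives

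$$\|\Pi_h\lambda\|_{H^{1/2}(\Gamma)}+h^{-1}\|\lambda-\Pi_h\lambda\|_{H^{-1/2}(\Gamma)}\le c\|\lambda\|_{H^{1/2}(\Gamma)}.\tag{22}$$

**Lemma 5.2** *Let $\lambda\in H^{1/2}(\Gamma)$ and $\sigma\in H^{3/2}(\Gamma)$ be nonnegative with $\lambda\sigma=0$. Then*
$$\int_\Gamma\sigma\,\Pi_h\lambda\,ds\le ch^2\|\lambda\|_{H^{1/2}(\Gamma)}\|\sigma\|_{H^{3/2}(\Gamma)}.$$

*Proof.* The integral is at most $ch^{1-d}\iint_{|x-x'|\le2h}\lambda(x)\sigma(x')\,ds\,ds'$. Using charts and nonnegative cut-offs, we may assume that both functions are defined on $\mathbb R^{d-1}$. It then suffices to bound $\int\lambda(x)\sigma(x+a)\,dx$ for $|a|\le ch$. By the hypotheses and Plancherel's theorem, this integral is at most
$$\int\lambda(x)\big(\sigma(x+a)+\sigma(x-a)-2\sigma(x)\big)\,dx\le c|a|^2\|\lambda\|_{H^{1/2}}\|\sigma\|_{H^{3/2}}.\qquad∎$$

## 6. Convergence analysis

Assumptions 2.1, 2.2, 3.1 and 3.2 hold throughout this section. We first construct a discrete control that reproduces the exact values of all constraints.

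**Lemma 6.1** *There is $u_h^*\in W_h$ with*
$$y_h(u_h^*)=I_h\bar y,\qquad\sigma_i(u_h^*)=\int_\Gamma\bar\sigma\phi_i\,ds\quad\forall\,x_i\in\Gamma,\qquad\|u_h^*-\bar u\|\le Ch.$$
*In particular, $u_h^*$ is feasible for $(\mathrm P_h)$. Its state $v_h^*$ satisfies $\|v_h^*-\bar v\|_1\le Ch^2$.*

*Proof.* Let $v_h^*$ be the approximation of $\bar v$ from Lemma 3.1, and let $p_h^*$ be $I_h\bar p$ minus its mean value. By Theorem 2.1,
$$\|v_h^*-\bar v\|_1+\|p_h^*-\bar p\|\le Ch^2.$$
Write $\bar\Sigma:=\Sigma(\bar u+f;\cdot)$. For $\chi\in W_h$ set
$$g_\chi:=\sum_{x_j\in\Gamma}(\tau\cdot\chi)(x_j)\phi_j,\qquad D(\chi):=\bar\Sigma\big(e_\Gamma g_\chi-I_h^{(2)}(e_\Gamma g_\chi)\big).$$
By (7), (8) and an inverse estimate, $|D(\chi)|\le Ch^{5/2}\|g_\chi\|_1\le Ch^{3/2}\|\chi\|$. Define $u_h^*\in W_h$ by

$$(u_h^*+f,\chi)=(\nabla v_h^*,\nabla\chi)-(p_h^*,\nabla\cdot\chi)+\bar\Sigma(\chi)+D(\chi)\qquad\forall\,\chi\in W_h.\tag{23}$$

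The last two terms vanish on $V_h$. Hence $(v_h^*,p_h^*)$ is the discrete state of $u_h^*$, and $y_h(u_h^*)=I_h\bar y$. By (2) we have $g_{\chi_i}=\phi_i$, and so
$$\Sigma_h(u_h^*+f;\chi_i)=\bar\Sigma(\chi_i)+D(\chi_i)=\bar\Sigma(e_\Gamma\phi_i)=\int_\Gamma\phi_i\,\partial_n(e\cdot\bar v)\,ds.$$
This is the asserted value of $\sigma_i$.

Subtracting the first line of (11) from (23) gives
$$|(u_h^*-\bar u,\chi)|\le Ch^2\|\chi\|_1+Ch^{3/2}\|\chi\|\le Ch\|\chi\|\qquad\forall\,\chi\in W_h.$$
Since $\bar u\in H^1$ has distance $O(h)$ from $W_h$, the estimate follows. ∎

**Lemma 6.2** *Let $u_h$ be feasible for $(\mathrm P_h^0)$. Put $\xi:=u_h^*-u_h$ and $g:=e\cdot S\xi$. Then*

$$\|(g-\bar y)^+\|_{L^\infty(\Omega)}+\|(\partial_ng-\bar\sigma)^+\|_{L^2(\Gamma)}\le C(h+h^{1/2}\|\xi\|),\tag{24}$$

$$\ell(S\xi)\le C(h+h^{1/2}\|\xi\|).\tag{25}$$

*If $u_h$ is feasible for $(\mathrm P_h)$, or if $\lambda=0$, then*

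$$\ell(S\xi)\le C(h^2+h\|\xi\|).\tag{26}$$

*Proof.* Set $g_h:=I_h(e\cdot S_h\xi)=I_h\bar y-y_h(u_h)$. Since $y_h(u_h)$ is nonnegative and vanishes on $\Gamma$,

$$g_h\le I_h\bar y\ \text{ in }\Omega,\qquad\partial_ng_h\le\partial_nI_h\bar y\ \text{ a.e. on }\Gamma.\tag{27}$$

Interpolation and inverse estimates give $\|I_h(e\cdot\chi)\|_1\le c\|\chi\|_1$ for $\chi\in W_h$. We apply this to $\chi=I_hS\xi-S_h\xi$ and use (10) to obtain

$$\|g-g_h\|_1\le ch\|\xi\|.\tag{28}$$

The inverse estimate from $L^6$ to $L^\infty$, together with (7) and (8), then yields
$$\|g-g_h\|_{L^\infty(\Omega)}+\|\partial_n(g-g_h)\|_{L^2(\Gamma)}\le ch^{1/2}\|\xi\|.$$
Furthermore $\|\bar y-I_h\bar y\|_{L^\infty(\Omega)}\le Ch$, and by (7),
$$\|\partial_n(\bar y-I_h\bar y)\|_{L^2(\Gamma)}\le ch^{1/2}\|\bar y\|_{H^2(\{\rho<2h\})}\le ch\|\bar y\|_3.$$
With (27), this proves (24).

By (27), (28) and Lemma 5.1,
$$\langle\mu,g\rangle\le\langle\mu,g-g_h\rangle+\langle\mu,I_h\bar y\rangle\le C(h\|\xi\|+h^2).$$
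In view of (6), this proves (26) if $\lambda=0$. Together with (24) and $\lambda\bar\sigma=0$, it also proves (25).

Now let $u_h$ be feasible for $(\mathrm P_h)$. By (22) and the Scott–Zhang operator, $\Pi_h\lambda$ has an extension $\lambda_h\in Q_h$ with $\|\lambda_h\|_1\le C$. Put $\chi:=I_h^{(2)}(e_\Gamma\lambda_h)$. Using (22) and (2), and then (8) and (12), we get
$$\int_\Gamma\lambda\,\partial_ng\,ds=\Sigma(\xi;e_\Gamma\lambda_h)+O(h\|\xi\|)=\Sigma_h(\xi;\chi)+O(h\|\xi\|).$$
The difference $\chi-\sum_{x_i\in\Gamma}\lambda_i\chi_i$ belongs to $V_h$, and $\lambda_i\ge0$. Hence
$$\Sigma_h(\xi;\chi)=\sum_{x_i\in\Gamma}\lambda_i\big(\sigma_i(u_h^*)-\sigma_i(u_h)\big)\le\int_\Gamma\bar\sigma\,\Pi_h\lambda\,ds\le Ch^2$$
by Lemma 5.2. This completes the proof of (26). ∎

**Theorem 6.1** *Under Assumptions 2.1, 2.2, 3.1 and 3.2, the solutions of (P) and $(\mathrm P_h)$ satisfy*
$$\|\bar u-\bar u_h\|+\|\bar v-\bar v_h\|_1+\|\bar p-\bar p_h\|\le Ch.$$

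*Proof.* Let $\xi:=u_h^*-\bar u_h$. Since $u_h^*$ is feasible, $j_h'(\bar u_h)\xi\ge0$. Strong convexity gives
$$\alpha\|\xi\|^2\le j_h'(u_h^*)\xi=\alpha(u_h^*,\xi)+(v_h^*-z,S_h\xi).$$
We have $(\bar u,\xi)=(\bar u,AS\xi)$ because $\bar u\in H$. So Lemma 6.1 and (10) imply

$$\alpha\|\xi\|^2\le\ell(S\xi)+Ch\|\xi\|.\tag{29}$$

By (26), $\|\xi\|\le Ch$, and hence $\|\bar u-\bar u_h\|\le Ch$. The other two errors are bounded by (10) and the stability of the Stokes system. ∎

**Theorem 6.2** *Let the assumptions of Theorem 6.1 hold. If $\lambda=0$, then $\|\bar u-\bar u_h^0\|\le Ch$. If $\lambda\ne0$, then for small $h$*
$$C^{-1}h^{1/2}\le\|\bar u-\bar u_h^0\|\le Ch^{1/2}.$$
*In the latter case, the lower bound holds for every minimizer of $j_h$ over $U_h$ under any constraints that involve only $(v_h,p_h)$.*

*Proof.* Inequality (29) also holds for $\xi=u_h^*-\bar u_h^0$. The upper bounds follow from (25) and (26).

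Replacing a control by its $L^2$ projection onto $V_h$ leaves $(v_h,p_h)$ unchanged. It lowers the cost unless the control already lies in $V_h$. Thus every minimizer $u_h$ in question belongs to $V_h$ and vanishes on $\Gamma$. An inverse estimate and the Scott–Zhang operator give $\|\bar u-u_h\|_1\le c\|\bar u\|_1+ch^{-1}\|\bar u-u_h\|$. By (5) and (7),
$$\alpha^{-1}\|\lambda e_\Gamma\|_{L^2(\Gamma)}=\|\bar u-u_h\|_{L^2(\Gamma)}\le ch^{-1/2}\|\bar u-u_h\|+Ch^{1/2}.$$
The left-hand side is positive by (2), which proves the lower bound. ∎

**Remark 6.1** Imposing $e\cdot v_h\ge\psi$ at all quadratic nodes or at every point cannot remove the loss of half an order. Neither can a constraint on the classical derivative $\partial_nv_h$. The functionals $\sigma_i$ escape the lower bound because they contain the control explicitly.

## 7. Concrete settings

### 7.1. Ducts

Let $D\subset\mathbb R^{d-1}$ be a smooth bounded domain, and let $\Phi$ be a diffeomorphism of $(\mathbb R/\mathbb Z)\times\bar D$ onto $\bar\Omega$. Assumption 2.2 holds whenever $(e\circ\Phi)\cdot\partial_1\Phi>0$. Indeed, if $\rho_D$ is a smooth distance function of $D$, the Piola transform
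$$\hat v\circ\Phi=C\rho_D\,\partial_1\Phi/|\det D\Phi|$$
has the required properties for large $C$. This covers annuli, closed pipe loops, and periodic pipes of varying cross section. It also covers the constraint $v_1\ge0$ between any two disjoint smooth periodic graphs.

### 7.2. Examples with a nonzero wall multiplier

Let $\Omega=(\mathbb R/\mathbb Z)^{d-1}\times(0,1)$, $e=(1,0,\dots,0)$ and $\psi=0$, with straight cells.

**Example 1: an adverse force.** Let $z=0$ and $f=-U(x_d)e$, where $U\in H^1(0,1)$ is concave and positive on $[0,1]$. Then $\bar v=0$ and $\bar u=Ue$ satisfy (3), because
$$\ell(w)=\alpha\langle-U'',w_1\rangle+\alpha\int_\Gamma U\,\partial_nw_1\,ds\ge0\qquad\forall\,w\in K.$$
Thus $\lambda=\alpha U|_\Gamma$.

For $U=1$, the data and the solution are constant. The nodal scheme nevertheless converges with order exactly $1/2$.

Now let $U=1+x_d^{1/2+\epsilon}$ with $0<\epsilon<1/2$. Scaling on the cells along $\{x_d=0\}$ shows that the $L^2$ distance from $\bar u$ to $W_h$ is at least $c_\epsilon h^{1+\epsilon}$. Hence the exponent in Theorem 6.1 cannot be increased under Assumption 2.1.

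**Example 2: no external force.** Incompressibility alone can also produce a wall multiplier. Let $d=2$ and $f=0$. For a smooth periodic $\sigma(x_1)$, let $p_\sigma$ be harmonic with $\partial_np_\sigma=-\sigma'$ on both walls. For $\sigma_0=1-\cos2\pi x_1$, one computes
$$\partial_1p_{\sigma_0}=2\pi\coth(\pi)\cos2\pi x_1\quad\text{on }\Gamma.$$
Cut $\sigma_0$ off at scale $\epsilon$ to obtain a smooth $\sigma\ge0$ with zero set $I=[-\epsilon,\epsilon]$. As $\epsilon\to0$, $\sigma\to\sigma_0$ in $H^2$, so $\partial_1p_\sigma|_\Gamma$ converges uniformly. Fix $\epsilon$ so small that $\partial_1p_\sigma>0$ on $I$. Choose a smooth nonzero $\lambda(x_1)\ge0$, supported in $I$, such that $\kappa:=\partial_1p_\sigma|_\Gamma-\lambda/\alpha$ is positive on $I$.

The function $\sigma\rho+\kappa\rho^2/2$ is nonnegative near the walls. Cut it off away from them, and add a smooth nonnegative interior bump so that the sum $\bar v_1$ has the same integral over every cross section. With $\bar v_2:=-\int_0^{x_2}\partial_1\bar v_1$, we get $\bar v\in K$. Put
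$$\bar u:=-\Delta\bar v+\nabla p_\sigma,\qquad z:=\bar v-\alpha\Delta\bar u.$$
On $\Gamma$ we have $n\cdot\Delta\bar v=-\sigma'$ and $\Delta\bar v_1=\kappa$. Hence $\bar u\in H$ and $\alpha\bar u=\lambda e$ on $\Gamma$. Green's formula gives $\ell(w)=\int_\Gamma\lambda\,\partial_nw_1\,ds$. This is nonnegative on $K$ and vanishes at $\bar v$, so (3) holds with the nonzero wall multiplier $\lambda$.

### 7.3. The Navier–Stokes equations

Add $N(v):=\mathrm{Re}\,(v\cdot\nabla)v$, with any $\mathrm{Re}>0$, to the left-hand side of the state equation. We minimize over pairs $(v,u)$, so the state need not be unique. In (9) and in $\Sigma_h$, the force becomes $u_h+f-N(v_h)$.

The variable $g:=u-N(v)$ ranges over the feasible controls of (P), and the cost becomes
$$j(g):=J\big(v,g+N(v)\big),\qquad v=S(g+f).$$
Let $P_h$ be the $L^2$ projection onto $U_h$. Since $W_h\subset U_h$, the variable $g_h:=u_h-P_hN(v_h)$ ranges over the feasible controls of $(\mathrm P_h)$. Its cost is now
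$$j_h(g_h):=J\big(v_h,g_h+P_hN(v_h)\big),\qquad v_h=S_h(g_h+f).$$
Local minimizers are understood with respect to the $L^2$ norm in these variables.

**Theorem 7.1** *Let Assumptions 2.1 and 2.2 hold, and let $\bar g$ be a local minimizer, with associated $(\bar v,\bar p,\bar u)$. Then the conclusions of Theorem 2.1 hold with $F=z-\bar v-\alpha N'(\bar v)^*\bar u$.*

*Let also Assumptions 3.1 and 3.2 hold. Suppose that $j''(\bar g)\xi^2>0$ for all nonzero $\xi\in L^2(\Omega)^d$ satisfying*

$$j'(\bar g)\xi=0,\qquad e\cdot S\xi\ge0\text{ on }\{\bar y=0\},\qquad\partial_n(e\cdot S\xi)\ge0\text{ a.e. on }\{\bar\sigma=0\}.\tag{30}$$

*Then, for small $h$, the discrete problem has local minimizers that satisfy the estimate of Theorem 6.1.*

*Proof.* Gradients added to $\bar g$ do not change the velocity, so $\bar u\in H$. We have $N(\bar v)\in H^1$ and

$$\|N'(v)w\|\le C\|v\|_{W^{1,4}(\Omega)}\|w\|_1.\tag{31}$$

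Thus $F\in H^{-1}$ and $j'(\bar g)\xi=\ell(S\xi)$. The first order condition is (3) with $f-N(\bar v)$ in place of $f$, so Theorem 2.1 applies.

Lemmas 6.1 and 6.2 hold with $\bar g$ in place of $\bar u$, with the same proofs. Call the resulting comparison function $g_h^*$, and put $u_h^*:=g_h^*+P_hN(v_h^*)$. Interpolation and inverse estimates give
$$\|v_h^*-\bar v\|_{W^{1,4}(\Omega)}\le Ch,\qquad\|(S-S_h)\xi\|_{W^{1,4}(\Omega)}\le ch^{1/4}\|\xi\|.$$
By (10) and (31), it follows that

$$\|u_h^*-\bar u\|\le Ch,\qquad|j_h'(g_h^*)\xi-\ell(S\xi)|\le Ch\|\xi\|\quad\forall\,\xi\in U_h.\tag{32}$$

We claim that there are $\delta,C>0$ with the following property for small $h$: every feasible $g_h$ with $\|g_h-g_h^*\|\le\delta$ and $j_h(g_h)\le j_h(g_h^*)$ satisfies $\|g_h-g_h^*\|\le Ch$.

Otherwise, along a sequence $h\to0$, there are feasible $g_h$ with $j_h(g_h)\le j_h(g_h^*)$ such that $s_h:=\|g_h-g_h^*\|\to0$ and $s_h/h\to\infty$. We may assume that $\xi_h:=(g_h-g_h^*)/s_h$ converges weakly to some $\xi$. Then $w_h:=S_h\xi_h\to S\xi$ in $W^{1,4}$. Expanding the polynomial $j_h$ gives
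$$0\ge s_h\,j_h'(g_h^*)\xi_h+\tfrac12s_h^2\,a_h+O(s_h^3),$$
$$a_h:=\|w_h\|^2+\alpha\|\xi_h+P_hN'(v_h^*)w_h\|^2+2\alpha(u_h^*,N(w_h)).$$
Since $\|\xi_h\|=1$ and all other terms converge strongly,
$$a_h\to a:=j''(\bar g)\xi^2+\alpha(1-\|\xi\|^2).$$

Apply (26) to $-s_h\xi_h$ and use (32). This gives
$$j_h'(g_h^*)\xi_h\ge-C(h^2/s_h+h)=-o(s_h).$$
The expansion therefore implies $a\le0$ and $j'(\bar g)\xi=0$. Dividing (24) by $s_h$ and passing to the limit yields the two sign conditions in (30). The second order condition and $\|\xi\|\le1$ now give $a>0$, both for $\xi\ne0$ and for $\xi=0$. This contradiction proves the claim.

As $S_h$ has finite rank, $j_h$ is weakly lower semicontinuous. It attains its minimum over the feasible points in the closed ball of radius $\delta$ around $g_h^*$. By the claim, a minimizer $\bar g_h$ lies within $Ch$ of $g_h^*$, so it is a local minimizer and $\|\bar g-\bar g_h\|\le Ch$. The estimates for velocity, pressure and control follow from (10), (31) and (32). ∎
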